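# Infinite Divisibility at Finite Resolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amini and Unser showed that the linear observations of a continuous-domain innovation process are infinitely divisible. Their theorem requires independence at all scales. We prove a sharp quantitative version that requires it at one scale only. Let a real-valued innovation be i.i.d., with an arbitrary law, on the cells of a grid of step $h$ in $\mathbb R^d$. We construct one continuous-domain innovation whose observations match those of the given one within $C_\varphi h^d$ in Kolmogorov distance. This holds for the grid sampling of every bounded, compactly supported window $\varphi$ that, on some cube, is of class $C^d$ and is not a polynomial of degree less than $d$. The constant depends only on the window, and no moments are assumed. For continuous windows in this class, no infinitely divisible approximation has a better worst-case order. With $n=h^{-d}$, the optimal rate is thus $n^{-1}$, whereas Arak's optimal rate for the rectangular window is $n^{-2/3}$.**

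***Index Terms*—Compound Poisson approximation, infinite divisibility, innovation process, Kolmogorov's uniform limit theorem, weighted sum.**

## I. Introduction

Sparse signals are often modeled as filtered versions of an innovation, that is, of a stationary noise with independent components. On a grid, the components may follow any probability law. In the continuum, the choice is much narrower. Working in the framework of Gelfand and Vilenkin [2], Amini and Unser proved that every observation $\langle w,\varphi\rangle$ of a continuous-domain innovation $w$ is infinitely divisible (id) [1, Theorem 3]. Its characteristic function is

$$\mathbb E\big\{\mathrm e^{\mathrm j\omega\langle w,\varphi\rangle}\big\}=\exp\Big(\int_{\mathbb R^d}f\big(\omega\varphi(\boldsymbol x)\big)\,\mathrm d\boldsymbol x\Big),\tag{1}$$

where the Lévy exponent $f$ is the same for all windows $\varphi$. The largest class of windows for which (1) holds is known from the work of Rajput and Rosiński [3] and of Fageot and Humeau [4].

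We improve the theorem in another direction. We assume independence only down to a resolution $h$, and we determine how accurately (1) still holds.

### A. Motivation

A conclusion of [1] is that the models derived from the continuum form a proper subfamily of the discrete ones. For example, Bernoulli-Gaussian coefficients are ruled out. This does not tell us how far apart the two families are. To be relevant for sparse models, a bound on their distance must be uniform in the law of the innovation, since this law may have heavy tails and a sparsity level that varies with $h$.

For a rectangular window covering $n$ cells, this is Kolmogorov's uniform limit problem [5]. Le Cam showed that suitably centered compound Poisson laws achieve the rate $n^{-1/3}$, by a method that also applies to unequally distributed summands [6]. Arak found the exact order [7], [8]:

$$c\,n^{-2/3}\le\sup_F\ \inf_{D\text{ id}}\ \|F^{*n}-D\|_{\mathrm K}\le C\,n^{-2/3}.\tag{2}$$

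Here $F$ ranges over all laws on $\mathbb R$, and $\|\cdot\|_{\mathrm K}$ gives the uniform distance between distribution functions.

The faster rate $n^{-1}$ is known under restrictions on $F$. It holds if the characteristic function is nonnegative [9], or if the summands are nonzero with probability $\mathcal O(1/n)$ [10]. Unequal weights are also known to help. Klartag and Sodin obtained Gaussian approximation at the rate $n^{-1}$ for suitable weights, with a constant proportional to the normalized fourth moment [11]. Čekanavičius and Elijio studied the smoothing effect of weights in compound Poisson approximation, with bounds that depend on the summands [12]. We are not aware of an earlier bound of order $n^{-1}$ for weighted sums that is uniform over all laws.

### B. Contribution

Our main result is Theorem 2. To every i.i.d. innovation on a grid of step $h$, it associates a single Lévy exponent $f$. For every compactly supported window that is *non-flat* (Definition 2), formula (1), applied to the sampled window, then gives the law of the observation up to $C_\varphi h^d$ in Kolmogorov distance. Non-flat windows include all nonzero smooth functions of compact support and all tensor-product B-splines of degree at least one. Theorem 3 provides a matching lower bound for a class that contains all continuous windows. The id property of [1] is recovered as $h\to0$.

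Several of our tools are classical. The splitting of a law into a centered bounded part and a rare part goes back to [5], [6]. Second-order signed compound Poisson expansions, triangular kernels, and lower bounds by Bernoulli laws belong to the theory presented in [8], [15]. Our arithmetic condition on the weights is of the type used in [11], [13], and we exploit it through the averaging argument of Esseen [14].

Two further steps give the rate $n^{-1}$. First, we replace the second-order term of the expansion, which is not a Lévy measure, by a correction that preserves positivity. Second, we bound the remaining error by conditioning on the largest jump, which avoids any logarithmic loss.

### C. Outline

Section II introduces the models, windows, and distances. Section III constructs the Lévy exponent and proves the upper bound. Section IV treats optimality, joint observations, and the continuum limit. The longer proofs are in the appendices.

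## II. Stochastic Framework

### A. Innovation Processes

All windows and random variables are real-valued. For $0<h\le1$, the *cells* are the cubes $h(\boldsymbol k+[0,1[^d)$ with $\boldsymbol k\in\mathbb Z^d$. A *step function* is a finite linear combination of their indicators. We impose the two axioms of [1, Definition 1] on step functions only.

**Definition 1.** *A linear random functional $w_h$ on the step functions is an innovation at resolution $h$ if*

1) *the law of $\langle w_h,\psi(\cdot-h\boldsymbol k)\rangle$ does not depend on $\boldsymbol k\in\mathbb Z^d$, and*
2) *$\langle w_h,\psi_1\rangle$ and $\langle w_h,\psi_2\rangle$ are independent whenever $\psi_1\psi_2\equiv0$.*

Let $\xi_{\boldsymbol k}$ be the observation of the $\boldsymbol k$th cell. Repeated use of the second axiom factorizes the joint characteristic function, so the $\xi_{\boldsymbol k}$ are i.i.d. Conversely, any i.i.d. family defines an innovation at resolution $h$. By a *continuous-domain innovation* we mean a process that satisfies (1) for some Lévy exponent $f$.

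### B. Windows

**Definition 2.** *A window is a nonzero bounded function $\varphi$ on $\mathbb R^d$ with compact support. It is non-flat if there is an open cube on which it is of class $C^d$ and is not a polynomial of degree less than $d$.*

Compact support ensures that the observations exist for every law of the innovation. No regularity is required outside the cube. In dimension one, a piecewise $C^1$ window is non-flat unless it is piecewise constant.

The *sampled window* $\varphi_h$ is the step function that equals $\varphi(h\boldsymbol k)$ on the $\boldsymbol k$th cell. Thus

$$\langle w_h,\varphi_h\rangle=\sum_{\boldsymbol k}\varphi(h\boldsymbol k)\,\xi_{\boldsymbol k}.$$

### C. Distances and Smoothing

For a finite signed measure $\nu$ on $\mathbb R$, we write $\hat\nu(\omega)=\int \mathrm e^{\mathrm j\omega x}\mathrm d\nu(x)$, and we denote by $\nu^{[a]}$ its image under $x\mapsto ax$. Its total-variation norm is $\|\nu\|$, and its Kolmogorov norm is $\|\nu\|_{\mathrm K}=\sup_x|\nu(]-\infty,x])|$. We have

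$$\|\nu\|_{\mathrm K}\le\|\nu\|,\qquad\|\nu*\nu'\|_{\mathrm K}\le\|\nu\|_{\mathrm K}\|\nu'\|.\tag{3}$$

Exponentials and logarithms of measures are defined by convolution power series. We write $\mathcal L(X)$ for the law of $X$, and we set

$$m(x)=\min(1,x^2),\qquad Q(P,\varepsilon)=\sup_xP([x,x+\varepsilon]).$$

We fix a real even Schwartz function $\kappa$ such that $0\le\hat\kappa\le1$, $\hat\kappa=1$ on $[-1,1]$, and $\hat\kappa=0$ outside $[-2,2]$. Let $\kappa_T(x)=T\kappa(Tx)$ and $\kappa_\infty=\delta_0$. The following estimates are standard.

**Lemma 1.** *There is an absolute constant $C$ such that, for every probability measure $P$, finite signed measure $\nu$, and $T>0$,*

$$\|P-P*\kappa_T\|_{\mathrm K}\le C\,Q(P,1/T),\qquad Q(P,1/T)\le\frac CT\int_{-T}^T|\hat P|,\tag{4}$$

$$\int_{-T}^T|\hat P|^2\le CT\,Q(P,1/T),\tag{5}$$

$$\|\nu\|_{\mathrm K}\le\int_{\mathbb R}\frac{|\hat\nu(\omega)|}{|\omega|}\,\mathrm d\omega.\tag{6}$$

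*Proof.* The norm in (4) is at most $\int|\kappa(x)|\,Q(P,|x|/T)\,\mathrm dx$, and $Q(P,|x|/T)\le(1+|x|)Q(P,1/T)$. The second bound in (4) is Esseen's inequality [14].

For (5), let $X,X'$ be independent with law $P$. The integral is at most

$$2\int\Big(1-\frac{|\omega|}{2T}\Big)_+|\hat P(\omega)|^2\mathrm d\omega=4T\,\mathbb E\Big\{\frac{\sin^2(T(X-X'))}{T^2(X-X')^2}\Big\}.$$

We conclude by splitting the range of $X-X'$ into intervals of length $1/T$. Finally, (6) follows from Fourier inversion. □

## III. Approximate Infinite Divisibility

Throughout, $n\ge3$ is a real parameter, equal to $h^{-d}$ in the application to windows, and

$$\lambda=(\log n)^2.$$

### A. Amplitudes of a Non-Flat Window

We use only two properties of the samples of a window. They do not cluster near a coarse lattice, and a fixed proportion of them is evenly dispersed.

**Definition 3.** *Let $A\ge1$. A family of at most $An$ weights $a_k\in[-1,1]$ is $(n,A)$-spread if there is a set $B$ of at least $n/A$ indices such that the measure $\mu=|B|^{-1}\sum_{k\in B}\delta_{a_k}$ satisfies*

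$$1-\Re\,\hat\mu(\omega)\ge m(\omega)/A\quad\text{for }|\omega|\le n/A,\tag{7}$$

$$Q(\mu,\lambda^{-2})\le A\lambda^{-2}.\tag{8}$$

**Lemma 2.** *Let $\varphi$ be a non-flat window with $|\varphi|\le1$. There are $A$ and $h_0>0$ such that the nonzero samples $\varphi(h\boldsymbol k)$ are $(h^{-d},A)$-spread for all $h\le h_0$.*

The proof is in Appendix A.

### B. Construction of the Lévy Exponent

In this subsection $n\ge1000$, so that $n\ge16\lambda$. Let $\xi$ have an arbitrary law, and let $\xi'$ be an independent copy. We first choose a center and a threshold that separates small values from large ones.

**Lemma 3.** *There are $x_0\in\mathbb R$ and $r\ge0$ with the following properties. Let $F=\mathcal L(\xi-x_0)$ and*

$$\ell=nF(\{|x|>r\}),\qquad v=n\int_{|x|\le r}x^2\,\mathrm dF.$$

*Then $\int_{|x|\le r}x\,\mathrm dF=0$, and one of two cases holds:*

1) *$r>0$, $\ \ell+v/r^2=\lambda$, and $n\,\mathbb E\{m((\xi-\xi')/r)\}\ge\lambda$;*
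2) *$r=0$, $\ v=0$, and $\ell\le\lambda$.*

*Proof.* For $r>0$, let $\Phi(r)=\min_x n\,\mathbb E\{m((\xi-x)/r)\}$. The minimum is attained, since the function of $x$ is continuous and tends to its upper bound $n$ at infinity. For $r<r'$ we have $(r/r')^2\Phi(r)\le\Phi(r')\le\Phi(r)$, so $\Phi$ is continuous. Moreover, $\Phi(r)\to0$ as $r\to\infty$.

Suppose that $\Phi(r)=\lambda$ for some $r>0$, and let $x_0$ be a minimizer. Then $\ell+v/r^2=\lambda$, and the bound on $\xi-\xi'$ follows by conditioning on $\xi'$. For every $t$,

$$\ell+\frac n{r^2}\int_{|x|\le r}(x-t)^2\,\mathrm dF\ \ge\ n\int m\Big(\frac{x-t}r\Big)\mathrm dF\ \ge\ \lambda,$$

with equality at $t=0$. Differentiating the left side at $t=0$ gives the centering.

Otherwise, $\Phi(r)<\lambda$ for all $r>0$. For each $r$, some closed interval of length $2r$ then has probability at least $1-\lambda/n>1/2$. All these intervals contain a fixed median $x_0$ of $\xi$. Letting $r\to0$ gives $\mathbb P(\xi=x_0)\ge1-\lambda/n$, which is the second case. □

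When $r=0$, we read $v/r^2$ as $0$ and $1/r$ as $\infty$. Let $\Lambda$ be the restriction of $nF$ to $\{|x|>r\}$, and write

$$E=n(F-\delta_0)=E_0+E_1,\qquad E_0=n\int_{|x|\le r}(\delta_x-\delta_0)\,\mathrm dF,\qquad E_1=\Lambda-\ell\delta_0.$$

Taylor's formula and the centering give, for $|a|\le1$,

$$\|E_0^{[a]}*\kappa_T\|\le\tfrac12\|\kappa''\|_{1}\,vT^2.\tag{9}$$

Next, we order the large values. Let $q(u)$, $0<u<\ell$, be the nonincreasing rearrangement of $|y|$ under $\Lambda$. Conditioning the sign on the modulus yields probability measures $\Lambda_u$ on $\{\pm q(u)\}$ such that $\Lambda=\int_0^\ell\Lambda_u\,\mathrm du$. We define

$$\Pi=\iint_{0<u<u'<\ell}\Lambda_u\otimes\Lambda_{u'}\,\mathrm du\,\mathrm du'.$$

This measure has mass $\ell^2/2$ and is carried by the pairs $(y,z)$ with $r<|z|\le|y|$. Its first marginal is at most $\ell\Lambda$. By symmetry,

$$\tfrac12E_1*E_1=\int(\delta_y-\delta_0)*(\delta_z-\delta_0)\,\mathrm d\Pi(y,z).\tag{10}$$

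The formal expansion $n\log F=E-E*E/(2n)+\cdots$ suggests the exponent that we should use. However, its second term can put negative mass where $F$ has none. We therefore imitate $-E*E/2$ by a measure whose negative part, away from the origin, is dominated by a multiple of $F$. Let

$$R_y=\delta_{-y}-10\delta_0+16\delta_{y/2}-7\delta_y,\qquad S_y=\delta_{-y}-6\delta_0+8\delta_{y/2}-3\delta_y.$$

Their moments of orders $0,1,2,3$ are, respectively,

$$(0,\,0,\,-2y^2,\,-6y^3)\qquad\text{and}\qquad(0,\,0,\,0,\,-3y^3).\tag{11}$$

The correction is

$$\Gamma=\int\Big(\delta_{y-z}-\delta_y+\delta_z-\delta_0+\frac{z^2}{y^2}R_y\Big)\mathrm d\Pi(y,z)+\int\frac v{y^2}S_y\,\mathrm d\Lambda(y).\tag{12}$$

It has total mass zero, and $\|\Gamma\|\le19\ell^2+18\ell v/r^2\le19\lambda^2$.

Away from the origin, the only negative terms in (12) are multiples of $\delta_y$. Hence $\Gamma\ge-(8\ell+3v/r^2)\Lambda\ge-8\lambda nF$ on $\mathbb R\setminus\{0\}$. It follows that

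$$V:=nF+\Gamma/n\ \ge\ \tfrac n2F\qquad\text{on }\mathbb R\setminus\{0\}.\tag{13}$$

Thus $V$ is a finite positive measure on $\mathbb R\setminus\{0\}$, and

$$f(\omega)=\mathrm jnx_0\omega+\int_{\mathbb R\setminus\{0\}}(\mathrm e^{\mathrm j\omega x}-1)\,\mathrm dV(x)=\mathrm jnx_0\omega+\hat E(\omega)+\frac{\hat\Gamma(\omega)}n\tag{14}$$

is the Lévy exponent of a compound Poisson innovation with drift. It depends only on $n$ and on the law of $\xi$.

The discrepancy between $\Gamma$ and the second-order term is $Z=\Gamma+\frac12E*E$. By (10),

$$Z=\int Z_{y,z}\,\mathrm d\Pi(y,z)+\int Z_y\,\mathrm d\Lambda(y)+\tfrac12E_0*E_0,\tag{15}$$

where

$$Z_{y,z}=\delta_{y+z}+\delta_{y-z}-2\delta_y+\frac{z^2}{y^2}R_y,\qquad Z_y=(\delta_y-\delta_0)*E_0+\frac v{y^2}S_y.$$

The next lemma shows that each term vanishes to fourth order at zero frequency.

**Lemma 4.** *There is an absolute constant $C$ such that, for $r<|z|\le|y|$ and all $\omega$,*

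$$|\hat Z_{y,z}(\omega)|\le C\,m(\omega y)\,m(\omega z),\qquad|\hat Z_y(\omega)|\le C\,m(\omega y)\,v\omega^2,\qquad|\hat E_0(\omega)|\le\tfrac12v\omega^2.$$

*Proof.* The centering gives the last bound, as well as $\hat E_0(\omega)=-v\omega^2/2+\mathcal O(rv|\omega|^3)$.

Let $|\omega y|\le1$. By (11),

$$\hat R_y(\omega)=\omega^2y^2+\mathrm j\omega^3y^3+\mathcal O(\omega^4y^4),\qquad\hat S_y(\omega)=\tfrac{\mathrm j}2\omega^3y^3+\mathcal O(\omega^4y^4).$$

The other parts of $\hat Z_{y,z}$ and $\hat Z_y$ are

$$2\mathrm e^{\mathrm j\omega y}(\cos\omega z-1)=-\omega^2z^2(1+\mathrm j\omega y)+\mathcal O(\omega^4y^2z^2),$$

$$(\mathrm e^{\mathrm j\omega y}-1)\hat E_0(\omega)=-\tfrac{\mathrm j}2v\omega^3y+\mathcal O(v\omega^4y^2).$$

In both cases, the explicit terms cancel.

For $|\omega y|>1$, we bound each term separately, using $z^2/y^2\le m(\omega z)$ and $v/y^2\le v\omega^2$. □

### C. High and Low Frequencies

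We now fix $(n,A)$-spread weights. In Lemmas 5 and 6, in Theorem 1, and in their proofs, the positive constants $C,c$ and the constants in $\mathcal O(\cdot)$ depend only on $A$. In the two lemmas, $n$ exceeds a threshold that depends only on $A$.

The first lemma allows us to discard the frequencies above $1/r$.

**Lemma 5.** *Let $r>0$, and let $M$ be a finite positive measure with $\int m(x/r)\,\mathrm dM\ge\lambda/(2A)$. If a probability measure $P$ satisfies*

$$|\hat P(\omega)|\le\exp\Big(-\int\big(1-\Re\,\hat\mu(\omega x)\big)\mathrm dM(x)\Big)\quad\text{for all }\omega,\tag{16}$$

*then $\|P-P*\kappa_{1/r}\|_{\mathrm K}\le C/n$.*

The second lemma concerns the accompanying compound Poisson law

$$G=\exp\Big(\frac1n\sum_kE^{[a_k]}\Big).$$

**Lemma 6.** *In both cases of Lemma 3, and for every $|a|\le1$, we have $\|G*Z^{[a]}*\kappa_{1/r}\|_{\mathrm K}\le C$.*

The proofs are in Appendices B and C.

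### D. Approximation of All Non-Flat Observations

We first give the result for general weights.

**Theorem 1.** *Let the $\xi_k$ be i.i.d. with an arbitrary law, and let $n\ge3$. There is a Lévy exponent $f$ of compound Poisson type with drift, depending only on this law and on $n$, with the following property. For every $(n,A)$-spread family $(a_k)$, the id law $\tilde P$ with characteristic function $\exp\big(n^{-1}\sum_kf(a_k\omega)\big)$ satisfies*

$$\Big\|\mathcal L\Big(\sum_ka_k\xi_k\Big)-\tilde P\Big\|_{\mathrm K}\le\frac{C}{n},$$

*where $C$ depends only on $A$.*

*Proof.* We take $f$ from (14) if $n\ge1000$, and $f=0$ otherwise. Since the distance is at most one, we may assume that $n$ is large in terms of $A$. The center $x_0$ translates both laws by $x_0\sum_ka_k$, so we may also assume that $x_0=0$. Let $P=\mathcal L(\sum_ka_k\xi_k)$.

*High frequencies.* Suppose that $r>0$. We apply the inequality $|\hat F|\le\exp(-(1-|\hat F|^2)/2)$ to the factors of $\hat P$ indexed by $B$. This gives (16) with $M=\frac{|B|}2\mathcal L(\xi-\xi')$. The law $\tilde P$ satisfies (16) with $M=\frac{|B|}nV$. By Lemma 3 and (13), both measures meet the hypothesis of Lemma 5. Therefore

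$$\|P-\tilde P\|_{\mathrm K}\le\|(P-\tilde P)*\kappa_{1/r}\|_{\mathrm K}+C/n.\tag{17}$$

For $r=0$, inequality (17) is trivial.

*Low frequencies.* Let $X_k=n^{-1}E^{[a_k]}*\kappa_{2/r}$. By (9) and $\|E_1\|\le2\lambda$, we have $\|X_k\|\le C\lambda/n\le1/2$. On the support of $\hat\kappa_{1/r}$, we have $1+\hat X_k(\omega)=\hat F(a_k\omega)$. Comparing Fourier transforms, we find

$$P*\kappa_{1/r}=G*\kappa_{1/r}*\exp\Big(\sum_k\big(\log(\delta_0+X_k)-X_k\big)\Big).$$

In total variation, the last exponent equals $-\frac12\sum_kX_k*X_k+\mathcal O(\lambda^3/n^2)$ and has norm $\mathcal O(\lambda^2/n)$. Hence

$$P*\kappa_{1/r}=G*\kappa_{1/r}*\Big(\delta_0-\frac1{2n^2}\sum_k(E*E)^{[a_k]}\Big)+\mathcal O(\lambda^4/n^2).$$

By (14), $\tilde P=G*\exp\big(n^{-2}\sum_k\Gamma^{[a_k]}\big)$. Since $\|\Gamma\|\le19\lambda^2$,

$$\tilde P*\kappa_{1/r}=G*\kappa_{1/r}*\Big(\delta_0+\frac1{n^2}\sum_k\Gamma^{[a_k]}\Big)+\mathcal O(\lambda^4/n^2).$$

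Both remainders are bounded in total variation. We subtract the two expansions and apply Lemma 6 to each of the at most $An$ weights:

$$\|(\tilde P-P)*\kappa_{1/r}\|_{\mathrm K}\le\frac1{n^2}\sum_k\|G*Z^{[a_k]}*\kappa_{1/r}\|_{\mathrm K}+\frac{C\lambda^4}{n^2}\le\frac Cn.$$

Together with (17), this proves the theorem. □

**Theorem 2.** *For every $0<h\le1$ and every innovation $w_h$ at resolution $h$, there is a continuous-domain innovation $w$, of compound Poisson type with drift, such that every non-flat window $\varphi$ satisfies*

$$\sup_{x\in\mathbb R}\Big|\mathbb P\big(\langle w_h,\varphi_h\rangle\le x\big)-\mathbb P\big(\langle w,\varphi_h\rangle\le x\big)\Big|\le C_\varphi\,h^d.\tag{18}$$

*The process $w$ does not depend on $\varphi$. The constant $C_\varphi$ depends neither on $h$ nor on the law of $w_h$.*

*Proof.* Let $n=h^{-d}$. Let $w$ have the exponent of Theorem 1, or the exponent $0$ if $n<3$. The left side of (18) is unchanged when $\varphi$ is multiplied by a positive constant, so we assume that $|\varphi|\le1$. By (1), the characteristic function of $\langle w,\varphi_h\rangle$ is

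$$\exp\Big(n^{-1}\sum_{\boldsymbol k}f\big(\omega\varphi(h\boldsymbol k)\big)\Big).$$

For $h\le h_0$, the claim follows from Lemma 2 and Theorem 1. For $h>h_0$, it holds as soon as $C_\varphi\ge h_0^{-d}$. □

## IV. Properties of the Approximation

### A. Optimality

We now show that the order in (18) cannot be improved, even if the approximating id law is chosen freely for each window.

**Theorem 3.** *Let $\varphi$ be a window that is continuous at some point $\boldsymbol x_*$ with $|\varphi(\boldsymbol x_*)|>\frac12\sup|\varphi|$. There is $c_\varphi>0$ such that, for every sufficiently small $h$, some innovation $w_h$ with Bernoulli cell values satisfies*

$$\inf_{D\text{ id}}\big\|\mathcal L(\langle w_h,\varphi_h\rangle)-D\big\|_{\mathrm K}\ge c_\varphi h^d.$$

*In particular, for every continuous non-flat window and all sufficiently small $h$,*

$$c_\varphi h^d\le\sup_{w_h}\ \inf_{D\text{ id}}\big\|\mathcal L(\langle w_h,\varphi_h\rangle)-D\big\|_{\mathrm K}\le C_\varphi h^d.\tag{19}$$

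*Proof.* After multiplying $\varphi$ by a constant, we have $\sup|\varphi|=1$ and $\varphi(\boldsymbol x_*)>1/2$. Let $a_1,\dots,a_N$ be the nonzero samples, and let $N_+$ of them exceed $1/2$. For small $h$, both $N$ and $N_+$ are of order $h^{-d}$.

Let the cell values equal $1$ with probability $p=1/(10N)$, and $0$ otherwise. The law $P$ of the observation satisfies $P(\{0\})\ge0.9$, so $\log P$ is defined. With $\varrho=p/(1-p)$,

$$\log P=N\log(1-p)\,\delta_0+\sum_{k=1}^N\sum_{i\ge1}\frac{(-1)^{i+1}\varrho^i}i\,\delta_{ia_k}.$$

Indeed, the Fourier transform of each side is the continuous logarithm of $\hat P$ that vanishes at the origin. The terms with $i=1$ put no mass on $]1,\infty[$. For small $h$, we thus have

$$(\log P)(]1,\infty[)\le-\tfrac12N_+\varrho^2+\frac{N\varrho^3}{1-\varrho}\le-c\,h^d,\tag{20}$$

where $c>0$ depends only on $\varphi$.

Let $D$ be id, and let $\varepsilon=\|P-D\|_{\mathrm K}$. We may assume that $\varepsilon\le1/20$. Then $D(\{0\})\ge0.8$, so $\|P-\delta_0\|$ and $\|D-\delta_0\|$ are both at most $0.4$. We telescope each power in the logarithmic series and use (3) to obtain

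$$\|\log P-\log D\|_{\mathrm K}\le\varepsilon\sum_{i\ge1}0.4^{\,i-1}\le2\varepsilon.\tag{21}$$

The $i$th convolution root of an id law is obtained by dividing the continuous logarithm of its characteristic function by $i$ [16, Section 7]. Hence $\exp(i^{-1}\log D)$ is a probability measure. The measures $i\big(\exp(i^{-1}\log D)-\delta_0\big)$ converge in norm to $\log D$, so $\log D$ is nonnegative away from the origin.

Both logarithms have total mass zero. Therefore (20) and (21) imply $2\varepsilon\ge c\,h^d$. The upper bound in (19) is Theorem 2. □

**Illustration 1.** *Let $d=1$ and $h=1/n$, with $n$ an integer. By (2), the worst-case distance to the id family is of order $h^{2/3}$ for the rectangular window. Non-flatness therefore cannot be dropped from Theorem 2. If the rectangle is replaced by a trapezoid with fixed ramps, however short, then (19) shows that the order becomes exactly $h$.*

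**Illustration 2.** *Bernoulli-Gaussian laws and densities proportional to $\exp(-|x|^p)$, $1<p<2$, are excluded from the continuous-domain model in [1]. Suppose that such a law drives a discrete model on the line, which we observe through a compactly supported spline wavelet of degree at least one. By Theorem 2, a continuous-domain innovation reproduces the distribution function of the coefficient within $C_\varphi h$, uniformly in the sparsity level and in $p$. This is compatible with the decay gap of [1], because (18) does not control relative errors in the far tail.*

### B. Joint Observations

Since one process $w$ serves all windows, it also approximates joint statistics.

**Corollary 1.** *Let $\varphi^1,\dots,\varphi^s$ be compactly supported and of class $C^d$ on $\mathbb R^d$. Let $w_h$ and $w$ be as in Theorem 2. The laws of the vectors $(\langle w_h,\varphi^i_h\rangle)_{i\le s}$ and $(\langle w,\varphi^i_h\rangle)_{i\le s}$ differ by at most $Ch^d$ on every half-space of $\mathbb R^s$, where $C$ depends only on $\varphi^1,\dots,\varphi^s$.*

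*Proof.* We need (18) with one constant for all nonzero $\varphi$ in the span of the $\varphi^i$. Each such $\varphi$ is non-flat. By scaling, it suffices to treat the compact set on which $\sup|\varphi|=1/2$. The constants of Lemma 2 depend only on $d$, on the size of the support, and on the cube and the number $b$ in (22) of Appendix A. Condition (22) persists, with $b/2$ in place of $b$, under small $C^d$ perturbations. A finite covering completes the proof. □

### C. The Continuum Limit

Finally, we recover the id property of [1, Theorem 3], including for test functions of unbounded support.

**Corollary 2.** *Let $w$ be a linear random functional on $\Xi=L_{p_1}\cap L_{p_2}$, where $0<p_1\le p_2<\infty$. Suppose that $w$ is continuous in probability and is an innovation at resolution $h$ for a sequence $h\to0$. Then $\langle w,\varphi\rangle$ is id for every $\varphi\in\Xi$.*

*Proof.* If $\varphi\neq0$ is smooth and compactly supported, then $\varphi_h\to\varphi$ in $\Xi$. By Theorem 2, the law of $\langle w,\varphi\rangle$ is a weak limit of id laws, and hence is id [16, Lemma 7.8]. Such functions are dense in $\Xi$, so a second passage to the limit proves the claim. □

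The same argument covers the space of bounded, compactly supported measurable functions, which is the case $p_1=0$ of [1]. There, continuity refers to bounded almost-everywhere convergence with a common compact support.

## V. Conclusion

We have quantified the infinite-divisibility theorem of [1] for innovations that are independent at a single resolution $h$. Through non-flat windows of compact support, every such innovation is within $\mathcal O(h^d)$ of one continuous-domain innovation in Kolmogorov distance. The bound is uniform in the law of the innovation, and its order is optimal for continuous windows. We have not obtained a rate for windows of unbounded support, nor have we shown that Definition 2 is the weakest condition that yields this order.

## Appendix A: Proof of Lemma 2

By assumption, some derivative $\partial_{l_1}\cdots\partial_{l_d}\varphi$ is continuous and not identically zero on an open cube. Put $\varphi^{(i)}=\partial_{l_1}\cdots\partial_{l_i}\varphi$ for $0\le i\le d$.

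If $\varphi^{(i+1)}$ has no zero on a cube, then $\varphi^{(i)}$ does not vanish identically there. By shrinking the cube successively, we obtain a closed cube $\mathcal C$ and a number $0<b\le1$ such that each $\varphi^{(i)}$ has constant sign on $\mathcal C$ and

$$b\le|\varphi^{(i)}|\le1/b\quad\text{on }\mathcal C,\qquad0\le i\le d.\tag{22}$$

All constants below, including the bound on $h$, depend only on $d$, $\mathcal C$, $b$, and the size of the support.

Let $a_{\boldsymbol k}=\varphi(h\boldsymbol k)$ and $B=\{\boldsymbol k:h\boldsymbol k\in\mathcal C\}$. Define $B'$ in the same way from the concentric cube of half the side length. For small $h$, the sizes of $B$ and $B'$ and the number of nonzero samples are all of order $n=h^{-d}$.

*Condition (8).* Each lattice line of $B$ in direction $l_1$ has at least $c/h$ points. Along it, the weights are monotone with gaps of at least $bh$. An interval of length $\lambda^{-2}$ therefore contains at most $1+\lambda^{-2}/(bh)$ of them. Hence $Q(\mu,\lambda^{-2})\le C(h+\lambda^{-2})\le C\lambda^{-2}$.

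*Condition (7).* Let $|x|_*$ be the distance from $x$ to $2\pi\mathbb Z$. Since $1-\cos x\ge2|x|_*^2/\pi^2$, it suffices to prove that

$$\sum_{\boldsymbol k\in B}|\omega a_{\boldsymbol k}|_*^2\ge c\,n\,m(\omega)\qquad\text{for }|\omega|\le bn.\tag{23}$$

For $|\omega|\le b$, this follows from $b\le|a_{\boldsymbol k}|\le1$.

Otherwise, choose $0\le i\le d-1$ such that $bh^{-i}\le|\omega|\le bh^{-i-1}$, and put $\vartheta=|\omega|h^{i+1}\in[bh,b]$. Let $\Delta_i$ be the iterated forward difference in the directions $l_1,\dots,l_i$, with $\Delta_0$ the identity. For $\boldsymbol k\in B'$ and small $h$, the number $\Delta_{i+1}a_{\boldsymbol k}$ is $h^{i+1}$ times an average of $\varphi^{(i+1)}$ over points of $\mathcal C$.

Consider a lattice line of $B'$ in direction $l_{i+1}$. It has $J\ge c/h$ points. Along it, the numbers $x_{\boldsymbol k}=\omega\Delta_ia_{\boldsymbol k}$ are monotone, with gaps between $b\vartheta$ and $\vartheta/b$.

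Let $0<\varepsilon\le1$. These numbers come within $\varepsilon$ of at most $J\vartheta/(2\pi b)+2$ multiples of $2\pi$. Each multiple accounts for at most $2\varepsilon/(b\vartheta)+1$ of them. The number of points with $|x_{\boldsymbol k}|_*\le\varepsilon$ is therefore at most

$$\Big(\frac{J\vartheta}{2\pi b}+2\Big)\Big(\frac{2\varepsilon}{b\vartheta}+1\Big)\le J\Big(\frac{\varepsilon}{\pi b^2}+\frac1{2\pi}+\frac{4\varepsilon}{b^2hJ}+\frac2J\Big).$$

This is at most $J/2$ for a small fixed $\varepsilon$ and all small $h$.

Finally, $\Delta_ia_{\boldsymbol k}$ is a signed sum of $2^i$ shifted weights with indices in $B$. The triangle inequality for $|\cdot|_*$ and the Cauchy-Schwarz inequality give

$$\tfrac12\varepsilon^2|B'|\le\sum_{\boldsymbol k\in B'}|x_{\boldsymbol k}|_*^2\le4^i\sum_{\boldsymbol k\in B}|\omega a_{\boldsymbol k}|_*^2.$$

This proves (23). □

## Appendix B: Proof of Lemma 5

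By rescaling $P$ and $M$, we may assume that $r=1$. Let $\Omega=n/A$, and write

$$P-P*\kappa_1=(P-P*\kappa_{\Omega/2})+P*(\kappa_{\Omega/2}-\kappa_1).$$

We apply (4) to the first term and (6) to the second. This gives $\|P-P*\kappa_1\|_{\mathrm K}\le C\,\mathcal I(|\hat P|)$, where

$$\mathcal I(g)=\frac1\Omega\int_0^\Omega g(\omega)\,\mathrm d\omega+\int_1^\Omega g(\omega)\frac{\mathrm d\omega}\omega.$$

Put $\lambda'=\lambda/(4A)$. By the hypothesis on $M$, at least one of the following cases occurs.

*Case 1: $\int_{|x|\le1}x^2\,\mathrm dM\ge\lambda'$.* For $|x|\le1$, we have $m(\omega x)\ge x^2m(\omega)$. By (7) and (16), it follows that $|\hat P(\omega)|\le \mathrm e^{-c\lambda m(\omega)}$ for $|\omega|\le\Omega$. Hence

$$\mathcal I(|\hat P|)\le\frac C{n\sqrt\lambda}+C\mathrm e^{-c\lambda}\log n\le\frac Cn.$$

*Case 2: $M(\{|x|>1\})\ge\lambda'$.* Let $\bar M$ be the restriction of $M$ to $\{|x|>1\}$, normalized to have mass one. Let

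$$g(s)=\exp\big(-\lambda'(1-\Re\,\hat\mu(s))\big).$$

Jensen's inequality gives $|\hat P(\omega)|\le\int g(\omega x)\,\mathrm d\bar M(x)$. Since $g$ is even, it suffices to show that $\mathcal I(g(x\,\cdot))\le C/n$ for every $x>1$.

By (7), $g(s)\le \mathrm e^{-c\lambda m(s)}$ on $[-\Omega,\Omega]$. Therefore

$$\int_{-\Omega}^\Omega g\le C\lambda^{-1/2}+2\Omega\,\mathrm e^{-c\lambda}\le C\lambda^{-1/2}.$$

The function $g$ is a nonnegative characteristic function, and the triangle $t(s)=(1-|s|/\Omega)_+$ has a nonnegative Fourier transform. Consequently, for every $s_0$,

$$\int_{|s-s_0|\le\Omega/2}g(s)\,\mathrm ds\le2\int t(s-s_0)g(s)\,\mathrm ds\le2\int t(s)g(s)\,\mathrm ds\le C\lambda^{-1/2}.$$

The average of $g$ over any interval of length at least $\Omega$ is thus at most $C/(n\sqrt\lambda)$. This bounds the first term of $\mathcal I(g(x\,\cdot))$.

The second term equals $\int_x^{\Omega x}g(s)\,\mathrm ds/s$. The part with $s\le\Omega$ is at most $\mathrm e^{-c\lambda}\log\Omega$. The rest of the range is covered by $\mathcal O(\log n)$ intervals $[S,2S]$ with $S\ge\Omega$, each of which contributes at most $C/(n\sqrt\lambda)$. Since $\sqrt\lambda=\log n$, the total is at most $C/n$. □

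## Appendix C: Proof of Lemma 6

*Conditioning on the largest jump.* Let $\beta=|B|/n\in[1/A,A]$. The indices in $B$ contribute to $G$ a convolution factor $G_B$ with

$$\hat G_B(\omega)=\exp\Big(\beta\int(\hat\mu(\omega x)-1)\,n\,\mathrm dF(x)\Big).$$

The remaining factor is a probability measure. By (3), it suffices to prove the lemma with $G_B$ in place of $G$.

For $0<\tau<\ell$ and for $\tau=\ell$, define

$$M_\tau=nF|_{[-r,r]}+\int_\tau^\ell\Lambda_u\,\mathrm du,\qquad\Psi_\tau(\omega)=\int m(\omega x)\,\mathrm dM_\tau(x).$$

The jumps of $G_B$ that come from $\Lambda$ can be indexed by a Poisson process of rate $\beta$ on $]0,\ell[$. A point at $u$ contributes the product of two independent variables with laws $\mu$ and $\Lambda_u$. Conditioning on the first point gives

$$G_B=\int_0^\ell\beta \mathrm e^{-\beta\tau}H_\tau\,\mathrm d\tau+\mathrm e^{-\beta\ell}H_\ell.\tag{24}$$

Here, for $\tau<\ell$, the probability measure $H_\tau$ has the transform

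$$\hat H_\tau(\omega)=\Big(\int\hat\mu(\omega y)\,\mathrm d\Lambda_\tau(y)\Big)\exp\Big(\beta\int(\hat\mu(\omega x)-1)\,\mathrm dM_\tau(x)\Big).\tag{25}$$

For $\tau=\ell$, the first factor is omitted.

The mixing variable in (24) is the minimum of $\ell$ and an exponential variable of rate $\beta$, so its second moment is at most $2A^2$. It is therefore enough to prove that

$$\|H_\tau*Z^{[a]}*\kappa_{1/r}\|_{\mathrm K}\le C(1+\tau^2).\tag{26}$$

*Splitting the error.* Fix $\tau$, and write $Z=Z'+Z''$. Here $Z'$ is the part of the first integral in (15) that comes from $u<u'<\tau$. Since $\|Z_{y,z}\|\le38$, we have $\|Z'\|\le19\tau^2$. Its contribution to (26) is thus at most $C\tau^2$.

Let $Y=(Z'')^{[a]}*\kappa_{1/r}$. From (9) and the identity $\kappa_{1/r}=\kappa_{1/r}*\kappa_{2/r}$, we obtain

$$\|Y\|\le C\lambda^2.\tag{27}$$

On the support of $\hat\kappa_{1/r}$, we have $v\omega^2\le4\Psi_\tau(\omega)$. In addition,

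$$\int_\tau^\ell m(\omega q(u))\,\mathrm du\le\Psi_\tau(\omega),\qquad\int m(\omega y)\,\mathrm d\Lambda(y)\le\tau+\Psi_\tau(\omega).$$

Since $|a|\le1$, Lemma 4 now gives, for all $\omega$,

$$|\hat Y(\omega)|\le C\big(\tau+\Psi_\tau(\omega)\big)\Psi_\tau(\omega).\tag{28}$$

It remains to show that $\|H_\tau*Y\|_{\mathrm K}\le C(1+\tau)$. We shall use the elementary bound

$$\int_0^\infty(\tau+\sigma^2\omega^2)\,\sigma^2\omega^2\,\mathrm e^{-c\sigma^2\omega^2}\,\frac{\mathrm d\omega}\omega\le C(1+\tau),\qquad\sigma\ge0.\tag{29}$$

*The case $\tau<\ell$.* Put $q=q(\tau)>r$ and $T=\lambda^2/q$. By (25), $H_\tau$ has a convolution factor that is a mixture of $\mu^{[q]}$ and $\mu^{[-q]}$. Hence (8) gives $Q(H_\tau,1/T)\le A\lambda^{-2}$. By (3), (4), and (27),

$$\|(H_\tau-H_\tau*\kappa_T)*Y\|_{\mathrm K}\le C.$$

The measure $M_\tau$ is carried by $[-q,q]$, and $2Tq=2\lambda^2\le n/A$ for large $n$. Thus (7) and (25) imply

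$$|\hat H_\tau(\omega)|\le|\hat\mu(q\omega)|\,\mathrm e^{-c\Psi_\tau(\omega)}\qquad\text{for }|\omega|\le2T.$$

By (6) and (28),

$$\|H_\tau*\kappa_T*Y\|_{\mathrm K}\le C\int_0^{2T}|\hat\mu(q\omega)|\,(\tau+\Psi_\tau)\Psi_\tau\,\mathrm e^{-c\Psi_\tau}\,\frac{\mathrm d\omega}\omega.$$

For $\omega\le1/q$, we have $\Psi_\tau(\omega)=\sigma^2\omega^2$ with $\sigma^2=\int x^2\,\mathrm dM_\tau$. This part of the integral is bounded by (29).

For $\omega>1/q$, we use $(\tau+\Psi_\tau)\Psi_\tau \mathrm e^{-c\Psi_\tau}\le C(1+\tau)$. The remaining integral is bounded by the Cauchy-Schwarz inequality, (5), and (8):

$$\int_1^{2\lambda^2}|\hat\mu(s)|\frac{\mathrm ds}s\le\Big(\int_0^{2\lambda^2}|\hat\mu(s)|^2\,\mathrm ds\Big)^{1/2}\le C\big(\lambda^2Q(\mu,\lambda^{-2})\big)^{1/2}\le C.$$

*The case $\tau=\ell$.* If $r=0$, then $Z''=0$ and there is nothing to prove. If $r>0$, then $\hat Y$ vanishes outside $[-2/r,2/r]$. On this interval, we have $v\omega^2/4\le\Psi_\ell(\omega)\le v\omega^2$, and (7) gives $|\hat H_\ell|\le \mathrm e^{-c\Psi_\ell}$. The required bound follows from (6), (28), and (29) with $\sigma^2=v$.

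This proves (26), and hence the lemma. □
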